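# Maintenance Scheduling without Cost Data: Universal Schedules and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well a modular system can be maintained when the cycle limits of its components are known but its maintenance costs are not. A schedule is called α-universal if it is within a factor α of optimal for every stationary, nondecreasing, submodular cost function at once. For a finite horizon and initially new components, we give an explicit 3/2-universal schedule and show that no smaller constant is possible. When costs are known, the cheapest of five fixed schedules is a 60/41-approximation. The previous guarantee for this model was 2, for tree-structured costs. With arbitrary initial ages, the best universal ratio is exactly 2. Over an infinite horizon, a classical stick-breaking sequence attains the best ratio, 1/ln 2, whereas cyclic universal schedules cannot beat 2. We show that this efficiency forces uneven spending. To stay within 1/ln 2 + ε of the optimal spending rate in every time window, a universal schedule needs, in the worst case, an allowance of $2^{\Theta(1/\varepsilon)}$ full overhauls. With known costs, one overhaul suffices.

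**Keywords:** approximation algorithms; maintenance scheduling; submodular costs; simultaneous optimization; stick breaking

## 1. INTRODUCTION

### 1.1. Maintenance with Unknown Costs

An aircraft engine contains many components, each of which may be used for only a prescribed number of cycles between repairs. Reaching a component means removing the modules around it, so it pays to repair several components together. Levi, Magnanti, Muckstadt, Segev, and Zarybnisky [14] model this situation by giving each component a cycle limit and charging a submodular cost for the set of components maintained in each period.

The two kinds of input differ in quality. Cycle limits are engineering specifications. Costs combine labor, tooling, inventory, and lost availability, and Levi et al. stress how hard they are to measure. Their two algorithms reflect this difference. Cycle rounding reads no costs, but it needs a dependency tree and guarantees a ratio of 2. The shifted power-of-two algorithm guarantees $1/\ln 2$ over an infinite horizon, but it needs the costs in order to choose its shift.

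How much of this loss is due to not knowing the costs? We determine the best guarantee that a single schedule can offer for all cost functions simultaneously.

### 1.2. Practical Significance

A schedule that is good for all costs is good for expenditure and for downtime at once, and it remains good when cost estimates are revised. In our finite horizon schedules, the maintenance dates of a component depend only on its own data and on the horizon. Components can therefore be added, removed, or redesigned without moving anyone else's dates, and no description of the modular structure is needed.

### 1.3. Our Results

Throughout, costs are stationary, nondecreasing, and submodular. Components start new unless stated otherwise.

- **Finite horizon.** In Section 5.2, we construct a sequence $x_1,x_2,\ldots$ in $(0,1)$ with the following property. If every component that needs $m$ actions over a horizon of $T$ periods is maintained at the times $\lfloor Tx_j\rfloor$ with $j\le 3m/2$, the cost is at most $3/2$ times optimal for every cost function. No single schedule can guarantee less, even for one module with two components.

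- **Five schedules.** In Section 5.3, we give five cost-independent schedules such that, for every cost function, one of them is within $60/41<1.464$ of optimal. To our knowledge, this is the best finite horizon guarantee known for submodular costs.

- **Arbitrary initial ages.** In Section 5.4, we show that the best finite horizon universal ratio becomes exactly 2 when components start partly used, with or without randomization. The reduction in [14] gives a worst-case ratio of 3 in this setting, for tree costs.

- **Infinite horizon.** In Section 6.1, we deduce from a theorem of de Bruijn and Erdős that the best universal ratio is $1/\ln 2$. We also prove that it is 2 for cyclic schedules.

- **Uneven spending.** In Sections 6.2 and 6.3, we require every time window to cost at most $1/\ln 2+\varepsilon$ times its length times the optimal long run rate, plus the cost of $\beta$ full overhauls. The least $\beta$ that universal schedules can guarantee for all cycle limits is $2^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$. With known costs, $\beta=1$ suffices even for $\varepsilon=0$.

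## 2. THE UNIVERSAL MAINTENANCE SCHEDULING PROBLEM

Let $\mathcal C=\{1,\ldots,n\}$ be a set of components with positive integer cycle limits $f_i$. A *cost function* is a nondecreasing submodular function $K:2^{\mathcal C}\to\mathbb R_+$ with $K(\emptyset)=0$. An important example is the *path-additive* cost on a rooted tree whose leaves are the components and whose other nodes are modules. Here each node has a nonnegative cost, and $K(S)$ is the total cost of the nodes that lie on a path from the root to some member of $S$.

Time $t$ denotes the beginning of period $t+1$. For a horizon of $T$ periods, a schedule assigns to each component a set $A_i\subseteq\{0,\ldots,T-1\}$ of maintenance times. Its cost is $\sum_t K(\{i:t\in A_i\})$.

Component $i$ starts with $\ell_i\in\{0,\ldots,f_i\}$ cycles remaining, and is *new* if $\ell_i=f_i$. The schedule is feasible if, for each $i$, consecutive elements of $\{\ell_i-f_i\}\cup A_i\cup\{T\}$ differ by at most $f_i$. Thus component $i$ needs at least

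$$m_i=\max\{0,\lceil (T-\ell_i)/f_i\rceil\}$$

actions, and

$$T/(m_i+1)\le f_i. \tag{1}$$

For a new component, $m_i=\lceil T/f_i\rceil-1$. The count $\lfloor T/f_i\rfloor$ used in [14] corresponds to replacing $T$ by $T+1$.

Over an infinite horizon, all components are new, each $A_i$ is infinite, and consecutive elements of $\{0\}\cup A_i$ differ by at most $f_i$. The cost is the limit superior of the average cost per period. In either model, $\mathrm{OPT}_K$ denotes the optimal cost over all feasible schedules.

DEFINITION 2.1 (Universal schedule): A feasible schedule is *α-universal* if its cost is at most $\alpha\cdot\mathrm{OPT}_K$ for every cost function $K$. A random feasible schedule is α-universal if this holds for its expected cost.

DEFINITION 2.2 (Steady schedule): A feasible infinite horizon schedule is *$(\alpha,\beta)$-steady for $K$* if, for every $L$, its cost over any $L$ consecutive periods is at most

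$$\alpha L\cdot\mathrm{OPT}_K+\beta\cdot K(\mathcal C).$$

Since $K(\mathcal C)$ is the cost of a full overhaul, $\beta\ge0$ is the reserve, counted in overhauls, that an operator with a constant budget per period has to hold. We write $\lambda=1/\ln 2\approx1.4427$.

## 3. LITERATURE REVIEW

### 3.1. Maintenance and Inventory Models

The closest work is that of Levi et al. [14], whose lower bound underlies all of our guarantees. For finite horizons they prove a ratio of 2 for path-additive and longest-path costs on a tree. For general submodular costs, they remark that their infinite horizon ideas carry over with an additive loss. Bosman et al. [4] study a routing version and obtain a ratio of 2 on trees by rounding to powers of two.

The finite horizon problem is a special case of joint replenishment with deadlines. That problem has a 1.574-approximation for a single shared setup [2], and constant-factor approximations for several structured classes of costs [6, 15]. For general submodular costs the best known ratio is $O(\log\log\min\{n,T\})$ [3]. All of these algorithms use the costs.

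### 3.2. Simultaneous Optimization

Seeking one solution for a whole class of objectives is an established idea. For example, Goel and Estrin [12] construct one aggregation tree for all concave costs. In joint replenishment, Ezra et al. [11] use universal algorithms in a different sense: the ordering cost is known and the requests are uncertain.

### 3.3. Relation to Stick Breaking

De Bruijn and Erdős [9] considered breaking a unit stick one cut at a time. They showed that the longest of $N$ pieces can be kept below $\lambda/N$ for all $N$, and that $\lambda$ is optimal. Anholcer et al. [1] connect this result to a piercing problem of Steinhaus, and Brethouwer et al. [5] characterize optimal finite sequences.

Our finite horizon objective is different. It compares the number of cuts with the least number that achieves a given length, and the de Bruijn–Erdős sequence loses a factor of 2 on it.

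Clément and Steinerberger [7] and Korsky [13] study how evenly runs of consecutive pieces can be balanced. Section 6 concerns a related kind of evenness, under the added requirement that the longest piece be nearly optimal. Entropy is a familiar tool for counting pieces in fixed-ratio splitting processes [10]; we apply it to arbitrary ones.

## 4. PRELIMINARIES

### 4.1. Bounding the Approximation Ratio

Number the components so that $m_1\ge\cdots\ge m_n$ for a finite horizon, and so that $f_1\le\cdots\le f_n$ for an infinite horizon. Following [14], define the residual costs

$$K^i=K(\{1,\ldots,i\})-K(\{1,\ldots,i-1\})\ge0,$$

which sum to $K(\mathcal C)$. A schedule is *fully nested* if $A_1\supseteq\cdots\supseteq A_n$. The next lemma is the charging argument of [14].

LEMMA 4.1: We have $\mathrm{OPT}_K\ge\sum_i m_iK^i$ for a finite horizon, and $\mathrm{OPT}_K\ge\sum_iK^i/f_i$ for an infinite horizon. A fully nested schedule pays exactly $\sum_i|A_i\cap W|\,K^i$ during any finite set of times $W$.

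PROOF: Add the elements of a set $S$ in increasing order. By submodularity, $K(S)\ge\sum_{i\in S}K^i$, with equality when $S=\{1,\ldots,j\}$. Now sum over time, recalling that component $i$ needs $m_i$ actions, or a long run rate of $1/f_i$. □

Consequently, a fully nested feasible schedule is α-universal as soon as every component receives at most α times the number of actions that it needs.

### 4.2. Fractional Times

We construct schedules with real maintenance times and then round all times down, much as in [14]. Since $f_i$ is an integer, $b-a\le f_i$ implies $\lfloor b\rfloor-\lfloor a\rfloor\le f_i$. Rounding therefore preserves feasibility. It also preserves nestedness, and it does not increase the number of actions of a component in a window $[s,s+L)$ with integer endpoints.

### 4.3. Ladder Instances

Several lower bounds use the *ladder instance* $\mathcal L(F,F')$, which has one component for each integer limit $f\in[F,F']$. We name these components by their limits. Let $K_f(S)=1$ if $S$ contains a component with limit at least $f$, and let $K_f(S)=0$ otherwise. All of these functions are path-additive on one tree, in which module $f$ contains component $f$ and module $f+1$.

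Under $K_f$, a schedule pays for the set of times

$$Q_f=\bigcup_{g\ge f}A_g.$$

Maintaining all components $g\ge f$ every $f$ periods shows that $\mathrm{OPT}_{K_f}\le T/f$ for a finite horizon, and that $\mathrm{OPT}_{K_f}=1/f$ for an infinite horizon.

## 5. THE SKEWED HALVING ALGORITHM

In this section the horizon is finite. Components are new in Sections 5.1–5.3.

### 5.1. Some Intuition

View the horizon as a stick. By (1), a component that needs $m$ actions can be served by any set of cuts that leaves no piece longer than $T/(m+1)$. We want such sets for all $m$, each contained in the next.

Repeated halving uses up to $2m-1$ cuts, because all pieces become too long at the same moment. We would rather have them fall due one or two at a time. This is made possible by the inequality

$$\frac1k<\frac1{2k-1}+\frac1{2k+1}.$$

### 5.2. Algorithm and Analysis

#### 5.2.1. The Algorithm

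Every stick carries an integer *label*, and a stick with label $k$ has length at most $T/k$. It is also marked as *plain* or *skewed*, which determines how it will be cut.

- A plain stick with label $k$ is halved. Both halves receive label $2k$.
- A skewed stick with label $k\ge2$ is cut in the ratio $(2k+1):(2k-1)$. The longer part, on the left, receives label $2k-1$. The right part receives label $2k+1$.

The second rule respects the length bound, since

$$\frac{2k\pm1}{4k}\cdot\frac Tk<\frac T{2k\mp1}.$$

Under both rules, the new labels exceed $k$.

The algorithm starts with the plain stick $[0,T]$ of label 1. In round $k=1,2,\ldots$ it cuts all sticks with label $k$. The right half of a halved stick is marked skewed, and every other new stick is marked plain. Component $i$ is maintained at the cuts made in rounds $1,\ldots,m_i$.

As fractions of $T$, the cuts of the first four rounds are

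$$\tfrac12\ \Big|\ \tfrac14,\ \tfrac{13}{16}\ \Big|\ \tfrac{21}{32}\ \Big|\ \tfrac18,\ \tfrac{25}{64}.$$

This is the beginning of the sequence $x_1,x_2,\ldots$ of Section 1.3. For example, if $T=64$, a component with limit 22 is maintained at times 16, 32, and 52. A component with limit 13 is also maintained at times 8, 25, and 42.

#### 5.2.2. Analysis

LEMMA 5.1: If $k$ is odd, round $k$ cuts exactly one stick, which is plain. If $k$ is even, it cuts exactly one plain stick and one skewed stick.

PROOF: We use induction on $k$, the case $k=1$ being clear. An even label $k$ arises only by halving a plain stick with label $k/2$. There is exactly one such stick, and it yields one plain half and one skewed half.

An odd label $k\ge3$ arises only from a skewed stick with label $(k-1)/2$ or $(k+1)/2$. Both numbers are smaller than $k$, and exactly one of them is even. Hence exactly one stick receives label $k$, and it is plain. □

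THEOREM 5.2: For a finite horizon and new components, skewed halving produces a $3/2$-universal schedule.

PROOF: After round $m$, every stick has label at least $m+1$, and thus length at most $T/(m+1)$. By (1) the schedule is feasible, and by construction it is fully nested. Lemma 5.1 shows that the first $m$ rounds make $\lfloor3m/2\rfloor$ cuts. By Lemma 4.1, the cost under any $K$ is at most

$$\sum_i\lfloor 3m_i/2\rfloor K^i\le\tfrac32\,\mathrm{OPT}_K.\qquad\square$$

The proof of Lemma 5.1 identifies the parent of each stick, whose label is about half as large. Hence $x_j$ can be computed with $O(\log j)$ arithmetic operations, without listing the earlier cuts.

#### 5.2.3. Matching Worst-Case Performance

LEMMA 5.3: There is an instance with one module and two new components in which every schedule costs at least $\frac32\mathrm{OPT}_K$ for some path-additive cost $K$ with $\mathrm{OPT}_K>0$.

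PROOF: Let $T=6$, $f_1=2$, and $f_2=3$. Suppose first that component 2 is maintained at least twice. Put a unit cost on that component and no cost elsewhere. The schedule pays at least 2, and the optimum is 1.

Otherwise, component 2 is maintained exactly at time 3. Component 1 needs an action in $\{1,2\}$ and another in $\{4,5\}$. Put a unit cost on the module and no cost elsewhere. The schedule pays at least 3, whereas maintaining both components at times 2 and 4 costs 2. □

Thus $3/2$ is optimal even for a planner who knows the dependency tree.

### 5.3. Choosing among Five Schedules

Lemma 5.3 concerns a single schedule. We next show that a short list does better. Each row of Table 1 prescribes the first two rounds of a schedule. After round 2, a stick with label $k$ has length exactly $T/k$.

**Table 1.** Five starting patterns. A star marks a skewed stick.

| Weight | Cuts in round 1 | Labels after round 2, left to right | Number of cuts in round 2 |
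|---|---|---|---|
| 13 | $T/3,\ 2T/3$ | $3,\ 3^*,\ 3^*$ | 0 |
| 15 | $T/2$ | $4,\ 4^*,\ 4,\ 4^*$ | 2 |
| 4 | $T/2$ | $3,\ 6,\ 3^*,\ 6^*$ | 2 |
| 3 | $T/2$ | $3,\ 6,\ 3,\ 6^*$ | 2 |
| 6 | $2T/5,\ 4T/5$ | $5^*,\ 5^*,\ 5^*,\ 5^*,\ 5^*$ | 2 |

From round 3 on, sticks are cut as before, but the marking rule changes. In *every* cut, the left part is marked plain and the right part skewed. Component $i$ again uses the cuts of rounds $1,\ldots,m_i$.

THEOREM 5.4: For a finite horizon and new components, choosing one of these five schedules with probability proportional to its weight is $60/41$-universal. When $K$ is known, a schedule among the five that costs at most $\frac{60}{41}\mathrm{OPT}_K$ can be selected with $n$ evaluations of $K$ and, after sorting, $O(n\log T)$ arithmetic operations.

PROOF: In each schedule, no stick is longer than $T/(m+1)$ after round $m$. All five are therefore feasible and fully nested. The weights sum to 41, so by Lemma 4.1 it suffices to show that the weighted number of cuts in each round is at most 60.

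In round 1 this number is $26+15+4+3+12=60$, and in round 2 it is 56. For $k\ge3$, let $a_k$ and $b_k$ be the weighted numbers of plain and skewed sticks that ever carry label $k$. The table contributes

$$(23,30),\quad(30,30),\quad(0,30),\quad(7,7)$$

to $(a_k,b_k)$ for $k=3,4,5,6$, respectively. Round 3 adds $b_3=30$ to $a_5$, and adds $a_3=23$ to both $a_6$ and $b_6$. Later rounds create only labels of at least 7. Hence $a_k=b_k=30$ for $k=4,5,6$. For $k\ge4$, the marking rule gives

$$a_{2k-1}=b_k,\qquad b_{2k-1}=b_{k-1},\qquad a_{2k}=b_{2k}=a_k.$$

Since $b_3=30$, induction yields $a_k=b_k=30$ for all $k\ge4$. So round 3 has weighted count 53, and every later round has weighted count 60.

For the second assertion, let $N(m)$ be the number of cuts in the first $m$ rounds of a given pattern. We select the pattern that minimizes $\sum_iN(m_i)K^i$. This minimum is at most the weighted average, which is at most $\frac{60}{41}\mathrm{OPT}_K$.

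It remains to evaluate $N(m)$. Let $X(m)$ and $Y(m)$ count the plain and skewed sticks that ever carry a label in $[3,m]$, and let $X_0(m)$ and $Y_0(m)$ count those listed in the table. For $m\ge3$ we have $N(m)=N(2)+X(m)+Y(m)$, where

$$X(m)=X_0(m)+X(\lfloor m/2\rfloor)+Y(\lfloor (m+1)/2\rfloor),$$

$$Y(m)=Y_0(m)+X(\lfloor m/2\rfloor)+Y(\lfloor (m-1)/2\rfloor).$$

At recursion depth $d$, all arguments are within distance 2 of $m/2^d$. Thus only $O(\log m)$ values are needed. □

Little more can be gained by randomization. The next lemma is an averaged form of the lower bound in [9].

LEMMA 5.5: For every $\alpha<\lambda$, some ladder instance has no α-universal schedule, deterministic or random. This holds for all sufficiently long finite horizons and for the infinite horizon.

PROOF: Take a feasible schedule for $\mathcal L(F,2F)$. Each $Q_f$ cuts $[0,T]$ into pieces of length at most $f$, and $Q_f\supseteq Q_{2F}$.

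Consider a piece determined by $Q_{2F}$, of length $g\le2F$. For each $f\in[F,2F-1]$ it contains at least one piece determined by $Q_f$, and at least two if $f<g$. Summed over these $f$, it contains at least $F+\max\{0,g-F\}\ge g$ pieces. Therefore

$$\sum_{f=F}^{2F-1}\bigl(|Q_f\cap[0,T)|+1\bigr)\ge T.$$

For a finite horizon, taking expectations shows that an α-universal schedule satisfies $\alpha\sum_{f=F}^{2F-1}1/f\ge1-F/T$. For the infinite horizon, first dividing by $T$ and letting $T\to\infty$ gives the same bound with right side 1. The sum tends to $\ln2$ as $F\to\infty$. □

### 5.4. Arbitrary Initial Ages

In a rolling horizon setting, components are partly used when planning begins. Here plain halving turns out to be optimal.

THEOREM 5.6: Every finite horizon instance with arbitrary initial ages has a 2-universal schedule. No smaller constant is possible, even for random schedules and path-additive costs with a single module.

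PROOF: If $m_i=0$, do not maintain component $i$. Otherwise, let $q_i$ be the least power of two exceeding $m_i$, and maintain the component at times $jT/q_i$ for $0\le j<q_i$. These times include 0, and $q_i\ge m_i+1$, so the schedule is feasible by (1). It is fully nested and $q_i\le2m_i$, so Lemma 4.1 gives the ratio 2.

For the lower bound, let $T=2n+1$, $\ell_i=i$, and $f_i=T-i$ for $i=1,\ldots,n$. Component $i$ needs an action, and a single action suffices precisely when it takes place at time $i$. Given an α-universal random schedule, let $p_i$ be the probability that $A_i=\{i\}$.

A unit cost on component $i$ alone shows that $\alpha\ge2-p_i$. Now put a unit cost on the module alone. Maintaining everything at times 0 and $n$ is feasible, so the optimum is at most 2. The random schedule pays at least $\sum_ip_i$ in expectation. Hence $2\alpha\ge n(2-\alpha)$, that is, $\alpha\ge2n/(n+2)$. This tends to 2 as $n\to\infty$. □

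## 6. THE STAGGERED RESTART ALGORITHM

We now turn to the infinite horizon. We first settle the long run average cost, and then ask how evenly this cost can be spread over time.

### 6.1. Long Run Average Cost

We recall the construction of de Bruijn and Erdős [9]. Given a half-open interval $J$, their partition into $N$ pieces has lengths

$$|J|\log_2(1+1/k),\qquad k=N,\ldots,2N-1.$$

The next partition is obtained by cutting the piece with index $N$ into pieces with indices $2N$ and $2N+1$. All $N$ lengths lie strictly between $\lambda|J|/(2N)$ and $\lambda|J|/N$.

Let $D(J,f)$ be this partition for $N=\lceil\lambda|J|/f\rceil$. Three properties follow directly.

- (D1) $D(J,f)$ has at most $\lambda|J|/f+1$ pieces, each of length at most $f$.
- (D2) If $f\le f'$, then $D(J,f)$ refines $D(J,f')$.
- (D3) If $|J|\ge f$, then $N\le 2\lambda|J|/f$, so every piece is longer than $f/4$.

THEOREM 6.1: Every infinite horizon instance has a λ-universal schedule, and no smaller constant is possible.

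PROOF: Divide $[0,\infty)$ into consecutive intervals of lengths $1,2,3,\ldots$. Within each interval $J$, maintain component $i$ at the left endpoints of the pieces of $D(J,f_i)$. By (D1) and (D2), the schedule is feasible and fully nested. Component $i$ receives at most $\lambda t/f_i+O(\sqrt t)$ actions before time $t$. Lemma 4.1 gives the ratio λ, and Lemma 5.5 shows that it is optimal. □

Call a schedule *cyclic* if each $A_i$ is obtained by rounding an arithmetic progression with a real period $p_i\ge1$, all times being rounded in the same direction. This covers both algorithms of [14]. Rounding each limit down to a power of two gives a cyclic 2-universal schedule, and this cannot be improved.

LEMMA 6.2: If a cyclic schedule for $\mathcal L(F,2F)$ with $F\ge2$ is α-universal, then $\alpha\ge2-6/(F+1)$.

PROOF: Assume $\alpha<2$. Feasibility gives $p_f\le f$, and a unit cost on component $f$ alone gives $p_f>f/2$. In particular, $p_{2F}>p_F$. Hence there is an $f\in[F,2F-1]$ for which $p=p_f$ and $p'=p_{f+1}$ satisfy $p<p'$.

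A term of the second progression is rounded to the same time as a term of the first only if its residue modulo $p$ lies in a fixed arc of length 2. If $p'/p=b/a$ in lowest terms, these residues cycle through $a$ equally spaced values. The fraction lying in the arc is then at most $1/a+2/p$. Since $b\ge a+1$, the union of the two rounded progressions has density at least

$$\frac1{p'}\left(\frac ba+1-\frac1a-\frac2p\right)\ge\frac{2-2/p}{p'}.$$

If $p'/p$ is irrational, the residues are equidistributed and the same final bound holds. Under $K_f$, the ratio to the optimum is therefore at least

$$\frac f{f+1}\left(2-\frac4F\right)\ge2-\frac6{F+1}.\qquad\square$$

The proof uses only path-additive costs on one tree. So the ratio of cycle rounding is the best possible for cyclic policies that see the tree but not the costs.

### 6.2. Algorithm and Analysis

By Lemma 4.1, the shifted power-of-two schedule of [14] is $(\lambda,1)$-steady for the cost function used to choose its shift. Theorem 6.1 matches its long run guarantee without cost data, but gives no such control over individual windows. We now construct universal schedules whose reserve does not depend on the instance.

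The idea is to restart the de Bruijn–Erdős construction on smaller intervals as the cycle limit decreases. By (D1), each restarted interval may waste one action. We stagger the restarts so that only a small share of the time axis restarts at any one scale.

#### 6.2.1. The Algorithm

Fix $0<\varepsilon\le1/2$, and let $R=\lceil64/\varepsilon\rceil$ and $h=\lceil\log_2f_n\rceil+4R$. We build a hierarchy of half-open intervals called *blocks*. Each block $J$ has an integer *birth level* $b$ and an integer *expiry level* $e$, with

$$R\le b-e\le2R-1,\qquad 2^{b-2}<|J|\le2^b. \tag{2}$$

The top blocks are the intervals $[t2^h,(t+1)2^h)$ for $t=0,1,\ldots$, with birth level $h$ and expiry level $h-R$.

The children of a block $J$ with expiry level $e$ are the pieces of $D(J,2^e)$. Their birth level is $e$. Their expiry levels are $e-R,e-R-1,\ldots,e-2R+1$, assigned cyclically from left to right. Properties (D1) and (D3) show that the children satisfy (2).

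A block is *active at level $j$* if $e<j\le b$. For each $j\le h$, the active blocks partition $[0,\infty)$. A component with limit $f$ is maintained at the left endpoints of the pieces of $D(J,f)$, for all blocks $J$ active at level $\lceil\log_2f\rceil$.

#### 6.2.2. Analysis

THEOREM 6.3: The staggered restart schedule is $(\lambda+\varepsilon,\,2^{6R+1})$-steady for every cost function.

PROOF: The schedule is feasible by (D1). It is fully nested by (D2), since a block $J$ serves only limits $f>2^e$, and smaller limits are served by refinements of $D(J,2^e)$.

Fix a limit $f$ and let $j=\lceil\log_2f\rceil$. Let $I$ be a block active at level $j+4R$. We count the blocks inside $I$ that are active at level $j$.

Such a block has a birth level $b\in[j,j+2R-2]$. Its parent expires at level $b$ and is born at a level in $[b+R,b+2R-1]$. This is below $j+4R$, so the parent is a proper descendant of $I$. The grandparent therefore lies within $I$, and it expires at a level in $[b+R,b+2R-1]$.

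Fix $b$. The blocks with expiry levels in $[b+R,b+2R-1]$ are pairwise disjoint, because expiry levels fall by at least $R$ from parent to child. Let $G$ be one of them, with $N$ children. By (2), we have $N\ge2^{R-2}\ge R$. Hence at most $\lceil N/R\rceil\le2N/R$ of its children expire at level $b$. The lengths of its children differ by a factor of at most 4, so those expiring at level $b$ have total length at most $8|G|/R$.

It follows that the blocks inside $I$ born at level $b$ have total length at most $8|I|/R$. By (2), they number at most $32|I|/(R2^b)$. Summing over $b$, at most $64|I|/(R2^j)\le\varepsilon|I|/f$ blocks inside $I$ are active at level $j$. By (D1), the component receives at most $(\lambda+\varepsilon)|I|/f$ actions in $I$.

Finally, (2) gives $|I|\le2^{j+6R-2}<2^{6R-1}f$. A window of length $L$ is thus covered by such blocks $I$ of total length at most $L+2^{6R}f$. Since $\lambda+\varepsilon<2$, the window contains at most

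$$(\lambda+\varepsilon)L/f+2^{6R+1}$$

actions of the component. Multiply by the residual costs, sum over components, and apply Lemma 4.1. □

### 6.3. Matching Worst-Case Performance

An exponential reserve is unavoidable. A schedule with ratio close to λ must cut nearly all intervals almost exactly in half. Many such cuts in succession produce pieces of almost equal length. A component whose limit is just below this length then needs almost twice its minimum number of actions, over a long stretch of time.

THEOREM 6.4: Let $0<\varepsilon\le10^{-4}$ and $r=\lfloor10^{-4}/\varepsilon\rfloor$. Suppose that every ladder instance has a schedule that is $(\lambda+\varepsilon,\beta)$-steady for all of its cost functions $K_f$. Then $\beta\ge2^r/6-1$.

PROOF: Set

$$F=\lceil2/\varepsilon\rceil,\qquad H=\lceil2(\beta+r+2)/\varepsilon\rceil,\qquad s_0=2^{r+1}F,\qquad Z=2^Hs_0,$$

and take such a schedule for $\mathcal L(F,Z)$.

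*Step 1: A tree of intervals.* We build an infinite binary tree with root $[0,Z]$. Let $J$ be a node with integer endpoints and $|J|>F$. The component with limit $|J|-1$ must be maintained at some time strictly inside $J$, and we split $J$ at such a time. Nodes of length at most $F$ are halved. All nodes longer than $F$ thus have integer endpoints.

For real $s\in[F,Z]$, let $M_J(s)$ be the number of nodes longer than $s$ in the subtree rooted at $J$. Their splitting points are distinct elements of $Q_{\lfloor s\rfloor}$ inside $J$. Steadiness for $K_{\lfloor s\rfloor}$, together with $s/\lfloor s\rfloor\le1+\varepsilon/2$, gives

$$M_J(s)\le(\lambda+2\varepsilon)\frac{|J|}s+\beta. \tag{3}$$

*Step 2: Splits are nearly even on average.* Call a node *long* if its length exceeds $s_0$. Let $w(J)=|J|/Z$ and $\tau=\sum_{J\text{ long}}w(J)$. Writing $M$ for the count at the root, (3) yields

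$$\tau=\frac1Z\left(s_0M(s_0)+\int_{s_0}^ZM(s)\,ds\right)\le(\lambda+2\varepsilon)(1+H\ln2)+\beta\le H+1.4\,\varepsilon H+\beta+2.$$

Let $\eta(J)\le1$ be the binary entropy of the proportions in which $J$ is split. The maximal nodes that are not long partition the root, and each has weight at most $2^{-H}$. This partition therefore has entropy at least $H$ bits. By the chain rule, its entropy equals $\sum_{J\text{ long}}w(J)\eta(J)$. Hence $\tau\ge H$, and

$$\sum_{J\text{ long}}w(J)\bigl(1-\eta(J)\bigr)\le\tau-H\le1.4\,\varepsilon H+\beta+2. \tag{4}$$

*Step 3: Some node is split nearly evenly for $r$ generations.* The $2^r$ descendants of $J$ that lie $r$ generations below it define a probability distribution, with probabilities proportional to their lengths. Let $\Delta(J)$ be its relative entropy, in bits, with respect to the uniform distribution. By the chain rule,

$$w(J)\Delta(J)=\sum_{J'}w(J')\bigl(1-\eta(J')\bigr),$$

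where $J'$ ranges over the nodes $0,\ldots,r-1$ generations below $J$.

Sum this identity over all long $J$. Each $J'$ occurs at most $r$ times. The nodes $J'$ that occur but are not long lie fewer than $r$ generations below the partition of Step 2, so their total weight is at most $r$. By (4) and the choice of $H$,

$$\sum_{J\text{ long}}w(J)\Delta(J)\le r\,(1.4\,\varepsilon H+\beta+2+r)\le2\varepsilon rH\le2\varepsilon r\tau.$$

Thus some long node $J$ has $\Delta(J)\le2\varepsilon r\le2\cdot10^{-4}$.

*Step 4: That node is expensive.* Put $N=2^r$, and let $q_1,\ldots,q_N$ be the distribution associated with $J$. Pinsker's inequality [8] bounds the total variation distance by $\sqrt{(\ln2)\Delta/2}$ when the relative entropy is $\Delta$ bits. Therefore

$$\sum_{k=1}^N\max\{0,\,1/N-q_k\}\le\sqrt{10^{-4}\ln2}<0.01.$$

It follows that at most $0.1N$ indices have $q_k\le0.9/N$. So at least $0.9N$ of the $N$ descendants are longer than $s=0.9|J|/N$. Since $J$ is long, $s\ge F$.

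These descendants and their ancestors up to $J$ form a tree with at least $0.9N$ leaves and at most two children per node. Such a tree has at least $1.8N-1$ nodes, and all of them are longer than $s$. By (3),

$$1.8N-1\le M_J(s)\le\frac{\lambda+2\varepsilon}{0.9}\,N+\beta\le1.62N+\beta.$$

Hence $\beta\ge0.18N-1\ge2^r/6-1$. □

Theorems 6.3 and 6.4 together give the following.

THEOREM 6.5: Let $B(\varepsilon)$ be the infimum of those β for which every infinite horizon instance has one schedule that is $(1/\ln2+\varepsilon,\beta)$-steady for all cost functions. Then $B(\varepsilon)=2^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$. In particular, no finite β works for all instances when $\varepsilon=0$.

## 7. CONCLUDING REMARKS

The worst-case price of scheduling without cost data is exactly $3/2$ for a finite horizon with new components, 2 for a finite horizon with arbitrary initial ages, and $1/\ln2$ for an infinite horizon. In the last case, cost data are not needed to attain the guarantee of the shifted power-of-two algorithm. They are needed to attain it with a cyclic schedule, or with a reserve that is bounded over all instances.

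### 7.1. Scope of the Lower Bounds

Our lower bounds concern missing information. They hold regardless of running time, and they say nothing about the hardness of the problem when costs are known.

Theorem 6.5 is an asymptotic statement. We did not optimize the constants in its exponent, and its lower bound uses cycle limits spread over a far wider range than one would meet in practice.

### 7.2. Randomization over a Finite Horizon

One constant remains undetermined. For random schedules over a finite horizon with new components, Theorem 5.4 and Lemma 5.5 place the best universal ratio between $1/\ln2\approx1.4427$ and $60/41\approx1.4634$. We do not know whether the lower value is attainable.
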